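\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\sX}{\mathcal{X}}
\newcommand{\sB}{\mathcal{B}}
\newcommand{\sE}{\mathcal{E}}
\newcommand{\sH}{\mathcal{H}}
\newcommand{\sS}{\mathcal{S}}
\newcommand{\ck}{\mathfrak{K}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\n}[1]{\|#1\|}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\sgn}{sgn}

\title{A Short Consistency Proof for Kernel Orbit Determination\\
of Spacecraft Clusters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

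\begin{abstract}
This paper gives an elementary proof of the consistency theorem of Sharma and
Cutler for orbit determination of spacecraft clusters. Their system assigns
observations to spacecraft with a learned classifier and then applies
distribution regression to each group. The theorem says that its error tends to
the best error attainable with the Bayes labels. Our proof consists of two short
lemmas and the triangle inequality, and it uses no covariance operators,
exponential concentration inequalities or earlier risk bounds. It asks less of
the regularization parameter than the original proof, and it does not assume
that the regression stage is consistent. The upper bound on the limiting error
needs no relation between the rates of the two stages. An example shows that the
relation used for the lower bound cannot be dropped.
\end{abstract}

\section{Introduction}

Small spacecraft are often released in groups, and for some time after release a
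ground station receives their signals mixed together. An operator then has to
decide which spacecraft produced each measurement and to recover every orbit
from the measurements assigned to it. Mistakes in the first task alter the data
available for the second.

Orbits are usually estimated by non-linear filters, which need a good initial
estimate. \citet{sharma2018} proposed to learn both tasks from simulated
deployments. They label measurements by marginal transfer learning
\citep{blanchard2011,blanchard2021} and estimate orbits by distribution
regression \citep{szabo2016}. Their main result, the last theorem of their
Section~5, is the consistency of this combination. Its proof works in the
operator framework of \citet{caponnetto2007}. It establishes convergence of an
evaluation operator and of an empirical covariance operator, and uses a resolvent
identity to compare the regressor with one trained on Bayes labels. The risk
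bound of \citet{szabo2016} is then applied to that second regressor. We know of
no later proof of the theorem.

In machine learning, the closest later work is that of \citet{bing2025} on scalar
kernel ridge regression with predicted inputs. They compare the estimator with a
fixed function evaluated at the predicted inputs, and find that the first-stage
error enters additively. We use the same comparison, without their analysis of
local Rademacher complexities. For inputs that are sampled distributions,
\citet{bachoc2023} argue from convexity of the ridge objective, and
\citet{fiedler2024} and \citet{fiedler2026} prove oracle inequalities. The last
of these papers pays for an embedding error with a factor $\lambda^{-1/2}$, where
$\lambda$ is the regularization parameter, and so do we.

Our two lemmas also rest on known ideas. The first is a pointwise calibration
argument in the manner of \citet{bartlett2006} and \citet{steinwart2007}. The
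second is the stability argument of \citet{bousquet2002} and \citet{zhang2003};
see also \citet[Chapter~13]{shalev2014} and \citet{mourtada2022}. We prove both
in full and claim neither technique as new.

The simplification comes from one observation. Once the classifier is fixed, the
second stage is ordinary ridge regression on i.i.d.\ data, so it does nearly as
well as any fixed function. A fixed function is insensitive to a small fraction
of wrong labels. There is therefore no need to compare two trained regressors,
which is the hardest part of the original proof.

We make three contributions:
\begin{enumerate}
\item We give a short, self-contained proof of the consistency theorem, under
conditions weaker than those of the original proof.
\item We show that the upper bound holds however slowly the classifier converges,
and that our rate condition for the lower bound is sharp.
\item We extend the result to classifiers that see only empirical marginals.
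\end{enumerate}

Section~\ref{sec:background} fixes notation, and Section~\ref{sec:setup}
describes the system and recalls the original theorem. Section~\ref{sec:theory}
states the lemmas and the theorem. Section~\ref{sec:results} contains the example,
the extension and a comparison of the proofs, and Section~\ref{sec:conclusions}
concludes. Appendices~\ref{app:labels}--\ref{app:main} contain the whole proof of
the theorem.

\section{Background}\label{sec:background}

\paragraph{Notation}
For a compact metric space $\sX$, let $\sB_\sX$ be the space of Borel probability
measures on $\sX$ with the weak topology. It is compact and metrizable. The
symbols $\E_T$ and $\Pb_T$ refer to fresh test data, with all trained objects
held fixed, and $\n{V}_2=(\E_T\n{V}^2)^{1/2}$. The symbols $\E$ and $\Pb$ also
average over the training data. Limits are taken along a sequence of training
runs whose index is suppressed. Convergence of random quantities is in
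probability. We put $a_+=\max(a,0)$ and $\sgn 0=-1$.

\subsection{Techniques from Machine Learning}

\paragraph{Distribution regression}
A kernel $\bar k$ on $\sX$ represents a measure $\mu$ by the element
$\int\bar k(\cdot,x)\,d\mu(x)$ of its reproducing kernel Hilbert space (RKHS)
$\sH_{\bar k}$. Let $\sS$ be a real separable Hilbert space, and let $\sH$ be the
RKHS of functions $\sH_{\bar k}\to\sS$ given by a second kernel $\ck$. From pairs
$(U_i,\Gamma_i)\in\sH_{\bar k}\times\sS$ and a number $\lambda>0$, ridge
regression returns the unique minimizer $\hat r\in\sH$ of
\begin{equation}\label{eq:ridge}
\hat F(r)=\frac1N\sum_{i=1}^N\n{r(U_i)-\Gamma_i}^2+\lambda\n{r}^2 .
\end{equation}

\paragraph{Marginal prediction}
A marginal predictor is a Borel function $g:\sB_\sX\times\sX\to\mathbb R$. It
gives the label $\sgn g(P,x)$ to a point $x$ drawn from $P$. For a loss $l$ and
$p\in[0,1]$, set
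\begin{gather*}
Q(p,s)=p\,l(s,1)+(1-p)\,l(s,-1),\\
H(p)=\inf_{s}Q(p,s),\qquad G(p)=\inf_{s:\,s(2p-1)\le0}Q(p,s)-H(p).
\end{gather*}
Thus $G(p)$ is the least excess loss caused by a wrong sign. By definition, $l$
is \emph{classification calibrated} if $G(p)>0$ for all $p\ne1/2$
\citep{bartlett2006}.

\section{Problem Setup}\label{sec:setup}

As in the original analysis, there are two spacecraft, labeled $\pm1$, and we fix
one label $y$. A \emph{scenario} is a random pair $(P_{XY},\Gamma)$. Here
$\Gamma\in\sS$ is the orbit of spacecraft $y$, and $P_{XY}$ is the law of a
labeled observation, with marginal $P\in\sB_\sX$. Given the scenario,
$(X,Y),(X_1,Y_1),(X_2,Y_2),\dots$ are i.i.d.\ with law $P_{XY}$. Write
$\eta=\eta(P,X)=\Pb_T(Y=1\mid P,X)$, and let $g^*=2\eta-1$ be the Bayes
predictor.

The risk of a predictor $g$ and the embedding of the points it selects are
\[
I(g,\infty)=\E_T\,l(g(P,X),Y),\qquad
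h_g(P)=\int_\sX\bar k(\cdot,x)\,\one\{\sgn g(P,x)=y\}\,dP(x).
\]
Let $I^*$ be the infimum of $I(g,\infty)$ over continuous $g$. A predictor
$\hat g$ is learned from a first batch of scenarios, and we write
$\hat h=h_{\hat g}$ and $h^*=h_{g^*}$. Each of $N$ further i.i.d.\ scenarios,
independent of that batch, supplies a copy $(U_i,\Gamma_i)$ of $(U,\Gamma)$,
where
\begin{equation}\label{eq:U}
U=\frac1n\sum_{m=1}^n\bar k(\cdot,X_m)\,\one\{\sgn\hat g(P,X_m)=y\}.
\end{equation}
We allow $n=\infty$, meaning $U=\hat h(P)$. The regressor $\hat r$ minimizes
\eqref{eq:ridge}, and $N,n,\lambda$ are deterministic. The orbit error and its
target value are
\[
\sE(r\circ h)=\n{r(h(P))-\Gamma}_2^2,\qquad
\sE^*=\inf_{r\in\sH}\sE(r\circ h^*).
\]

\citet{sharma2018} suppose that this infimum is attained at some $r_\sH$. Under
regularity and margin conditions recalled in the next section, their theorem is
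the implication
\begin{equation}\label{eq:original}
I(\hat g,\infty)\to I^*\ \text{ and }\ \sE(\hat r\circ h^*)\to\sE^*
\quad\Longrightarrow\quad \sE(\hat r\circ\hat h)\to\sE^* .
\end{equation}
Its conditions on $\lambda$ are left out of the statement and imposed during the
proof. We list them in Remark~\ref{rem:strength}.

\begin{remark}\leavevmode
\begin{itemize}
\item The use of two separate batches follows Section~6.1 of the original paper.
The evaluation of $\hat g$ at the exact marginal in \eqref{eq:U} follows its
proofs. Corollary~\ref{cor:empirical} treats empirical marginals.
\item The original takes $g^*$ to be a minimizer of $I(\cdot,\infty)$. By
\eqref{eq:gap} below, any minimizer has the sign of $2\eta-1$ almost surely, so
it gives the same $h^*$.
\end{itemize}
\end{remark}

\section{Learning Theory}\label{sec:theory}

\paragraph{Preliminaries}
We need only the following parts of the original assumptions.
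\begin{enumerate}[align=left,leftmargin=*,label=\textbf{L \Roman*}]
\item\label{L1} $\sX$ is a compact metric space and $\n{\Gamma}\le C$.
\item\label{L2} $\bar k$ is continuous and $\bar k(x,x)\le B^2$. There are
constants $\kappa,L$ and $\beta\in(0,1]$ such that, for all $r\in\sH$ and
$u,v\in\sH_{\bar k}$,
\[
\n{r(u)}\le\kappa\n{r},\qquad \n{r(u)-r(v)}\le L\n{r}\,\n{u-v}^\beta .
\]
\item\label{L3} $l$ is bounded, continuous in its first argument and
classification calibrated.
\item[\textbf{M}] $\Pb_T(\eta=1/2)=0$.
\end{enumerate}
By the reproducing property, the inequalities in \ref{L2} hold when $\ck$ is
bounded and has a H\"older continuous feature map. The original margin condition
asks for positive $\epsilon_j\to c\in[0,1/2]$ with
$\Pb_T(|\eta-1/2|<\epsilon_j)\to0$. It implies \textbf{M}, and it follows from
\textbf{M} with $c=0$.

For two embeddings $V,W$ computed from a test scenario, \ref{L2} and Jensen's
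inequality give
\begin{equation}\label{eq:d}
d(V,W):=\sup_{\n{r}\le1}\n{r(V)-r(W)}_2\le L\n{V-W}_2^{\beta}.
\end{equation}
The triangle inequality and the bound $\hat F(\hat r)\le\hat F(0)\le C^2$ give,
respectively,
\begin{equation}\label{eq:transfer}
\bigl|\,\n{r(V)-\Gamma}_2-\n{r(W)-\Gamma}_2\,\bigr|\le\n{r}\,d(V,W)
\qquad\text{and}\qquad \n{\hat r}\le C/\sqrt\lambda .
\end{equation}
We measure the error of the first stage by
\[
\delta=d\bigl(\hat h(P),h^*(P)\bigr),
\]
which is the quantity written $\n{A_{\hat h}-A_{h^*}}$ in the original paper.

The argument has three steps:
\begin{enumerate}
\item Lemma~\ref{lem:labels} shows that $\delta\to0$.
\item Lemma~\ref{lem:ridge} shows that $\hat r$ competes with every fixed $r$,
whatever the law of its inputs.
\item Theorem~\ref{th:main} follows by applying \eqref{eq:transfer} to a fixed
$r$ for the upper bound, and to $\hat r$ for the lower bound.
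\end{enumerate}

\begin{lemma}\label{lem:labels}
Assume \ref{L1}--\ref{L3} and \textbf{M}. If $I(\hat g,\infty)\to I^*$, then
$\delta\to0$.
\end{lemma}
See Appendix~\ref{app:labels} for the proof.

\begin{lemma}\label{lem:ridge}
Assume \ref{L1} and \ref{L2}, and let the pairs in \eqref{eq:ridge} be i.i.d.\
copies of any pair $(U,\Gamma)$. Put
$F(r)=\n{r(U)-\Gamma}_2^2+\lambda\n{r}^2$ and $\theta=\kappa^2/(N\lambda)$. Then
$Z=F(\hat r)-\inf F\ge0$ satisfies
\[
\E Z\le4C^2\theta(1+\theta).
\]
\end{lemma}
See Appendix~\ref{app:ridge} for the proof. The bound does not involve the law of
$U$, so it applies even though that law changes with $\hat g$.

\begin{theorem}\label{th:main}
Assume \ref{L1}--\ref{L3} and \textbf{M}. Suppose that $I(\hat g,\infty)\to I^*$
and
\begin{equation}\label{eq:schedule}
\lambda\to0,\qquad N\lambda\to\infty,\qquad n^\beta\lambda\to\infty .
\end{equation}
\begin{enumerate}[label=(\alph*)]
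\item We have $\bigl(\sE(\hat r\circ\hat h)-\sE^*\bigr)_+\to0$.
\item If $\delta^2/\lambda\to0$, or if $\sE^*=0$, then
$\sE(\hat r\circ\hat h)\to\sE^*$.
\end{enumerate}
Moreover, for any $N,n\to\infty$, both \eqref{eq:schedule} and
$\delta^2/\lambda\to0$ hold whenever $\lambda\to0$ slowly enough.
\end{theorem}
See Appendix~\ref{app:main} for the proof.

In operational terms, part (a) says that learned labels cost nothing in the
limit. The case $\sE^*=0$ covers orbits that are observable from the Bayes
selection. For instance, it occurs when $\ck$ is universal and $\Gamma=f(h^*(P))$
with $f$ continuous on a compact set containing $h^*(P)$.

\begin{remark}\label{rem:strength}
Theorem~\ref{th:main} contains the original theorem.
\begin{itemize}
\item Appendix~C of \citet{sharma2018} writes $\xi_2$ for $\lambda$. It takes
$\lambda\to0$ along a schedule that forces $\lambda\sqrt N\to\infty$. It also
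imposes the conditions of \citet[Theorem~2]{szabo2016}, under which $n$ is at
least of order $\lambda^{-2/\beta}$. Together these imply \eqref{eq:schedule}.
\item That appendix ties $\lambda$ to the classifier so that its bound on
term~(III) tends to zero. This bound is of order $\delta/\lambda^2$, and
$\delta/\lambda^2\to0$ implies $\delta^2/\lambda\to0$.
\item The second hypothesis of \eqref{eq:original} is not used in
Theorem~\ref{th:main}. It therefore does not matter whether it refers to
$\hat r$, as printed, or to the regressor trained on Bayes labels, as in the
original proof. For the printed version even \eqref{eq:schedule} is unnecessary,
because \eqref{eq:transfer} gives
$|\sE(\hat r\circ\hat h)^{1/2}-\sE(\hat r\circ h^*)^{1/2}|\le
C\delta/\sqrt\lambda$ for arbitrary training inputs.
\end{itemize}
\end{remark}

\section{Results and Discussion}\label{sec:results}

We add two complements, neither of which is needed for Theorem~\ref{th:main}, and
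then compare the two proofs.

\subsection{Sharpness of the Rate Condition}

The implication \eqref{eq:original} is false if $\lambda$ is left unrelated to the
classifier. Wrongly selected points from the other spacecraft can carry
information about $\Gamma$ that the Bayes selection discards. A weakly
regularized regressor can use that information and end up below $\sE^*$.

\begin{proposition}\label{prop:sharp}
There are a system with Gaussian kernels and a sequence of continuous predictors
$\hat g$ with the following properties. Assumptions \ref{L1}--\ref{L3} and
\textbf{M}, the schedule \eqref{eq:schedule} and both hypotheses of
\eqref{eq:original} hold. The infimum $\sE^*$ is attained,
$\lambda\sqrt N\to\infty$ and $\delta^2/\lambda$ is bounded. Nevertheless
$\sE^*=1$ and $\sE(\hat r\circ\hat h)\to1/4$.
\end{proposition}
See Appendix~\ref{app:sharp} for the proof. Thus $\delta^2=o(\lambda)$ in part (b)
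cannot be weakened to $\delta^2=O(\lambda)$.

\subsection{Empirical Marginals}

A ground station knows only the empirical measure $\hat P$ of $X_1,\dots,X_n$.
The corresponding classification risk is $I(g,n)=\E_T\,l(g(\hat P,X_1),Y_1)$.

\begin{corollary}\label{cor:empirical}
Replace $\hat g(P,X_m)$ by $\hat g(\hat P,X_m)$ in \eqref{eq:U}. Assume
\ref{L1}--\ref{L3}, \textbf{M}, \eqref{eq:schedule} and $I(\hat g,n)\to I^*$. Then
$\delta'=d(U,h^*(P))\to0$, and parts (a) and (b) of Theorem~\ref{th:main} hold
with $\n{\hat r(U)-\Gamma}_2^2$ and $\delta'$ in place of $\sE(\hat r\circ\hat h)$
and $\delta$. If $(\delta+\delta')^2/\lambda\to0$, then also
$\sE(\hat r\circ\hat h)\to\sE^*$.
\end{corollary}
See Appendix~\ref{app:empirical} for the proof.

\subsection{Discussion}

Table~\ref{tab:compare} summarizes what each proof requires. The imported risk
bounds of the original argument can give high-probability estimates that improve
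with the spectrum of the kernel. Lemma~\ref{lem:ridge} gives up those
refinements, which consistency does not need.

\begin{table}[ht]
\centering\small
\caption{Requirements of the two proofs.}\label{tab:compare}
\begin{tabular}{@{}lll@{}}
\toprule
 & \citet{sharma2018} & This paper\\
\midrule
Number of scenarios & $\lambda\sqrt N\to\infty$ & $\lambda N\to\infty$\\
Points per scenario & $n\gtrsim\lambda^{-2/\beta}$ & $n\gg\lambda^{-1/\beta}$\\
Classifier rate, upper bound & $\delta=o(\lambda^2)$ & none\\
Classifier rate, two-sided limit & $\delta=o(\lambda^2)$ &
 $\delta=o(\sqrt\lambda)$; none if $\sE^*=0$\\
Minimizer $r_\sH$ & assumed & not needed\\
Consistency with Bayes labels & assumed & not needed\\
Operator concentration, risk bounds & imported & not needed\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusions and Future Work}\label{sec:conclusions}

Consistency of classification followed by distribution regression follows from
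the definition of calibration, the stability of ridge regression and the triangle
inequality. A relation between the two stages is needed only to prevent the system
from doing better than its benchmark.

Our argument uses a deterministic $\lambda$ and separate batches for the two
stages. It would be useful to have an equally short treatment of cross-validated
parameters and of shared training data.

\section*{Appendix}
\setcounter{subsection}{0}
\renewcommand{\thesubsection}{\Alph{subsection}}

\subsection{Proof for Lemma \ref{lem:labels}}\label{app:labels}

\begin{proof}
We first check that $I^*\le\E_TH(\eta)$. Enumerate the rationals, and for
$\epsilon>0$ let $g(P,x)$ be the first $s$ with $Q(\eta,s)<H(\eta)+\epsilon$. By
Lusin's theorem this Borel function is an almost sure limit of continuous ones.
Bounded convergence then gives $I^*\le I(g,\infty)\le\E_TH(\eta)+\epsilon$.

Let $D$ be the event $\sgn\hat g(P,X)\ne\sgn g^*(P,X)$. On $D$ we have
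$\hat g(P,X)(2\eta-1)\le0$, so
\begin{equation}\label{eq:gap}
I(\hat g,\infty)-I^*\ge\E_T\bigl[Q(\eta,\hat g(P,X))-H(\eta)\bigr]
\ge\E_T\bigl[G(\eta)\one_D\bigr].
\end{equation}
Hence, for every $\tau>0$,
\[
\Pb_T(D)\le\Pb_T\bigl(G(\eta)\le\tau\bigr)+\frac{I(\hat g,\infty)-I^*}{\tau}.
\]
By \ref{L3} and \textbf{M}, $G(\eta)>0$ almost surely, so the first term vanishes
as $\tau\downarrow0$. The second tends to zero for fixed $\tau$. Thus
$\Pb_T(D)\to0$. Finally $\n{\hat h(P)-h^*(P)}\le B\,\Pb_T(D\mid P)$, so
\eqref{eq:d} gives $\delta\le L\,(B^2\,\Pb_T(D))^{\beta/2}\to0$.
\end{proof}

\subsection{Proof for Lemma \ref{lem:ridge}}\label{app:ridge}

\begin{proof}
Take one more independent copy $(U_0,\Gamma_0)$ and write
$e_i(r)=r(U_i)-\Gamma_i$. Let $r'$ be the ridge solution with pair $1$ replaced
by pair $0$, and let $v=\hat r-r'$. Each of the two objectives has zero derivative
in the direction $v$ at its minimizer. Subtracting these two equations gives
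\begin{align*}
N\lambda\n{v}^2+\sum_{i=2}^N\n{v(U_i)}^2
&=\ip{e_0(r'),v(U_0)}-\ip{e_1(\hat r),v(U_1)}\\
&\le\kappa\n{v}\bigl(\n{e_0(r')}+\n{e_1(\hat r)}\bigr).
\end{align*}
Dropping the sum bounds $\n{v}$, and therefore
\[
\n{e_0(\hat r)}\le\n{e_0(r')}+\kappa\n{v}
\le(1+\theta)\n{e_0(r')}+\theta\n{e_1(\hat r)}.
\]
By symmetry, $\E\n{e_0(r')}^2$ and $\E\n{e_1(\hat r)}^2$ both equal the mean
training error $R=\E\frac1N\sum_{i=1}^N\n{e_i(\hat r)}^2$. Minkowski's inequality
gives $\E\n{e_0(\hat r)}^2\le(1+2\theta)^2R$. Adding the penalty, we obtain for
every fixed $r$
\[
\E F(\hat r)\le(1+2\theta)^2\,\E\hat F(\hat r)
\le(1+2\theta)^2\,\E\hat F(r)=(1+2\theta)^2F(r).
\]
So $\E Z\le4\theta(1+\theta)\inf F$, and $\inf F\le F(0)\le C^2$.
\end{proof}

\subsection{Proof for Theorem \ref{th:main}}\label{app:main}

\begin{proof}
Lemma~\ref{lem:labels} gives $\delta\to0$. Lemma~\ref{lem:ridge}, applied
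conditionally on $\hat g$, and Markov's inequality give $Z\to0$. Given $\hat g$
and the scenario, $U$ is an average of $n$ i.i.d.\ vectors with mean $\hat h(P)$
and norm at most $B$. Hence $\n{U-\hat h(P)}_2^2\le B^2/n$. By \eqref{eq:d} and
\eqref{eq:schedule}, $\sigma=d(U,\hat h(P))$ satisfies $\sigma/\sqrt\lambda\to0$.

Fix $r\in\sH$. From \eqref{eq:transfer} and $F(\hat r)\le F(r)+Z$,
\begin{align*}
\sqrt{\sE(\hat r\circ\hat h)}
&\le\sqrt{F(\hat r)}+\frac{C\sigma}{\sqrt\lambda}
\le\n{r(U)-\Gamma}_2+\sqrt\lambda\,\n{r}+\sqrt Z+\frac{C\sigma}{\sqrt\lambda}\\
&\le\sqrt{\sE(r\circ h^*)}+(\delta+\sigma+\sqrt\lambda)\n{r}
+\sqrt Z+\frac{C\sigma}{\sqrt\lambda}.
\end{align*}
Every term after the first tends to zero, and $r$ is arbitrary. This proves (a).
Part (b) follows at once if $\sE^*=0$. If $\delta^2/\lambda\to0$, it follows from
(a) and
\[
\sqrt{\sE(\hat r\circ\hat h)}\ge\sqrt{\sE(\hat r\circ h^*)}-\delta\n{\hat r}
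\ge\sqrt{\sE^*}-\frac{C\delta}{\sqrt\lambda}.
\]

For the last assertion, use $\delta\to0$ to choose deterministic $a\to0$ with
$\Pb(\delta>a)\to0$. Any $\lambda\to0$ with
$\lambda\ge\max\{a,N^{-1/2},n^{-\beta/2}\}$ has the required properties.
\end{proof}

\subsection{Proof for Proposition \ref{prop:sharp}}\label{app:sharp}

\begin{proof}
Take $\sX=[-1,1]$, $\sS=\mathbb R$, $y=1$ and $n=\infty$. Let $\Gamma$ and $Y$ be
independent uniform signs. If $Y=1$, let $X$ be uniform on $\{-1,1\}$. If $Y=-1$,
let $\Gamma X$ be uniform on $(0,1)$. Let $P_{XY}$ be the law of $(X,Y)$ given
$\Gamma$. Then $\eta=\one\{|X|=1\}$, so \textbf{M} holds. The kernels
$\bar k(x,x')=e^{-(x-x')^2}$ and $\ck(u,v)=e^{-\n{u-v}^2}$ satisfy \ref{L2} with
$B=\kappa=\beta=1$ and $L=\sqrt2$. The loss $l(s,Y)=\min\{1,(1-Ys)_+\}$ is bounded
and Lipschitz, with $G(p)=|2p-1|$.

The Bayes embedding is the constant
$u_0=\frac14(\bar k(\cdot,1)+\bar k(\cdot,-1))$. Thus
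$\sE(r\circ h^*)=1+r(u_0)^2$, and $\sE^*=1$ is attained at $r=0$.

For $N>32$ put $t=N^{-1/5}$ and $\hat g(P,x)=(|x|-1+t)/t$. Loss is incurred only
when $Y=-1$ and $|X|>1-2t$, so $I(\hat g,\infty)\le t\to0=I^*$. For $\Gamma=\pm1$,
the embedding $\hat h(P)$ equals
\[
u_\pm=u_0+\frac12\int_{1-t}^1\bar k(\cdot,\pm x)\,dx .
\]
By reflection, $\n{u_+-u_0}=\n{u_--u_0}\le t/2$, so $\delta\le t$. Also
\[
\n{u_+-u_-}/t\to\tfrac12\n{\bar k(\cdot,1)-\bar k(\cdot,-1)}>0 .
\]
Set $\lambda=\frac12(1-\ck(u_+,u_-))$, which is of exact order $t^2$. Then
\eqref{eq:schedule} holds, $\lambda\sqrt N\to\infty$ and $\delta^2/\lambda$ is
bounded.

Let $r_\lambda=(\ck(\cdot,u_+)-\ck(\cdot,u_-))/(4\lambda)$. It satisfies
$r_\lambda(u_\pm)=\pm\frac12$ and $r_\lambda(u_0)=0$. It minimizes $F$, because
\[
\nabla F(r_\lambda)=-\tfrac12\ck(\cdot,u_+)+\tfrac12\ck(\cdot,u_-)
+2\lambda r_\lambda=0 .
\]
Expanding the quadratic $F$ at $r_\lambda$ gives
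$Z\ge\lambda\n{\hat r-r_\lambda}^2$. By Lemma~\ref{lem:ridge},
$\E\n{\hat r-r_\lambda}^2=O(1/(N\lambda^2))\to0$. Therefore $\hat r(u_0)\to0$ and
$\hat r(u_\pm)\to\pm\frac12$, which means $\sE(\hat r\circ h^*)\to1$ and
$\sE(\hat r\circ\hat h)\to\frac14$.

The regressor trained on Bayes labels takes the value
$\sum_i\Gamma_i/(N(1+\lambda))\to0$ at $u_0$. So the second hypothesis of
\eqref{eq:original} holds under either reading.
\end{proof}

\subsection{Proof for Corollary \ref{cor:empirical}}\label{app:empirical}

\begin{proof}
Let $D_m$ be the event $\sgn\hat g(\hat P,X_m)\ne\sgn g^*(P,X_m)$. Given $P$, the
points $X_2,\dots,X_n$ are independent of $(X_1,Y_1)$. Hence
$\Pb_T(Y_1=1\mid P,X_1,\dots,X_n)=\eta(P,X_1)$. So \eqref{eq:gap} holds with
$I(\hat g,n)$, $\hat g(\hat P,X_1)$ and $D_1$, and $\Pb_T(D_1)\to0$ as in
Appendix~\ref{app:labels}.

Changing the labels in $U$ to the Bayes labels moves $U$ by at most
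$\frac Bn\sum_m\one_{D_m}$. The result is an average of conditionally i.i.d.\
vectors with mean $h^*(P)$. Thus
\[
\n{U-h^*(P)}_2\le B\sqrt{\Pb_T(D_1)}+B/\sqrt n\to0,
\]
and $\delta'\to0$ by \eqref{eq:d}. As in Appendix~\ref{app:main}, $Z\to0$ and, for
every fixed $r$,
\[
\sqrt{\sE^*}-\frac{C\delta'}{\sqrt\lambda}\le\n{\hat r(U)-\Gamma}_2
\le\sqrt{\sE(r\circ h^*)}+(\delta'+\sqrt\lambda)\n{r}+\sqrt Z .
\]
This gives (a) and (b). The final claim follows from \eqref{eq:transfer}, since
$d(U,\hat h(P))\le\delta+\delta'$.
\end{proof}

\end{document}
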